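# The Deterministic MDL Bound Fails for Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weinberger, Merhav, and Feder showed that, relative to a finite-state family with $K$ parameters, every probability assignment loses about $(K/2)\log n$ on most sequences of most types. We determine what remains of this bound for cubic arrays of $n$ symbols in dimension $d\ge2$, with cyclic or zero-padded boundary, relative to a family of Markov random fields. If the family includes the Ising interaction, the bound is false: one scheme beats the best field in hindsight by order $n^{1-1/d}$ on every array of a positive fraction of the types. A matching converse shows that a gain of larger order is possible only on a vanishing fraction. Rissanen's probabilistic bound remains valid for these families, so the two bounds are not equivalent. For a one-parameter family of cyclic images of even side, we compute the exceptional fraction exactly. It is zero for alphabets of at most 34 letters and equals the Onsager–Yang magnetization for larger ones, about $0.989$ for 256 letters.**

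***Index Terms*—Universal coding, minimum description length, individual arrays, method of types, Markov random fields, phase coexistence.**

## I. Introduction

The Minimum Description Length (MDL) principle charges $\frac12\log n$ for each parameter fitted to $n$ observations. Two converse theorems support this charge. Rissanen's theorem [1] concerns expected code lengths and holds for most sources in a family $\{P_\theta\}$. The theorem of Weinberger, Merhav, and Feder [2] assumes no source. It states that if the family is defined by a strongly connected finite-state machine with $K$ free parameters, then every scheme $\mathcal M$ satisfies

$$-\log P_{\mathcal M}(x)\ \ge\ -\log\sup_\theta P_\theta(x)+\Big(\frac K2-\varepsilon\Big)\log n \tag{1}$$

for most sequences $x$ of most types. A type is a maximal set of sequences that no model in the family tells apart.

This notion of type makes sense for any family, so one may ask how far (1) extends. Images are the natural next case. Markov random fields, like Markov chains, are exponential families whose sufficient statistics count local patterns. They have the right number of types, of order $n^K$ [3], and they obey Rissanen's bound. One would therefore expect (1) to hold for them.

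We show that it does not, and we find its replacement. Consider arrays of side $L$ in dimension $d\ge2$, with cyclic or zero-padded boundary, and let $n=L^d$. Our first result is that, for every family defined by local counts and every scheme, most arrays of most types satisfy

$$-\log P_{\mathcal M}(x)\ \ge\ -\log\sup_\theta P_\theta(x)-g_n \tag{2}$$

provided that $g_n/n^{1-1/d}\to\infty$. Our second and main result is that this condition on $g_n$ is also necessary whenever the family includes the Ising interaction. This covers the full nearest-neighbor family, and the full family of every larger window, over every alphabet. For images, the model cost in (1) thus turns into a *gain* of order $\sqrt n$ on a positive fraction of the types. Our third result is an example in which this fraction can be computed exactly and is arbitrarily close to one.

The cause is phase coexistence. Some fields generate either of two different textures, but rarely both in one array, because the interface between them is costly. The parameters of these fields form a set of measure zero, which the probabilistic bound ignores. However, the textures can be combined in any proportion, and the resulting types occupy a region of positive volume. On these types the best field in the family still pays for the interface, whereas an enumerative code does not.

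Interface costs of order $n^{1-1/d}$ are well known in statistical mechanics [4], [5]. To the best of our knowledge, their effect on the deterministic MDL bound has not been studied. A result about a positive fraction of the types must be uniform over all perturbations of the interaction, including those that destroy its symmetry. We obtain such an estimate by an entropy argument.

Section II states the problem and proves (2). Section III shows that (2) cannot be improved and compares the results with earlier work. Section IV treats the exactly solvable example. Two combinatorial lemmas are proved in the appendices.

## II. Statement of the Problem and Performance Bound

Let $A=\{0,\dots,\alpha-1\}$ with $\alpha\ge2$, and let $d\ge2$. Let $V=(\mathbb Z/L\mathbb Z)^d$, with its nearest-neighbor edges. We write

$$n=L^d,\qquad \sigma=L^{d-1}.$$

Logarithms are natural. The letters $c$ and $C$ denote positive constants that do not depend on $L$ and may change from line to line. All estimates are for sufficiently large $L$.

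Fix a window $W=\{0,\dots,r-1\}^d$, $r\ge2$, and a function $\varphi:A^W\to\mathbb Z^q$. The *count vector* of an array $x\in A^V$ is

$$t(x)=\sum_{v\in V}\varphi(x_{v+W}).$$

Subtracting a constant, we assume that $\varphi$ vanishes on the all-zero pattern. We allow two boundary conventions.

- In the *cyclic* convention, the set of arrays is $\Omega=A^V$.
- In the *padded* convention, $\Omega$ consists of the arrays that vanish on the *frame*, namely the sites with some coordinate in $\{0,\dots,r-1\}$. These are ordinary arrays of side $L-r$ surrounded by zeros. The frame plays the role of the initial state in [2].

The reference family is

$$P_\theta(x)=\frac{e^{\theta\cdot t(x)}}{Z(\theta)},\qquad x\in\Omega. \tag{3}$$

Changing one symbol changes $t$ by a vector from a finite symmetric set $G$ that does not depend on $L$. Let $\Lambda$ be the lattice generated by $G$, and let $\Theta$ be its real span. Every count vector lies in $\Lambda$, so we may take $\theta\in\Theta$. The number of parameters is $K=\dim\Theta$, which we assume to be positive.

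Two arrays have the same probability under every $P_\theta$ exactly when they have the same count vector. The types in the sense of [2, eq. (13)] are therefore the level sets of $t$. We write $t(T)$ for the count vector of a type $T$, and $N$ for the number of types.

A *scheme* $\mathcal M$ is a probability distribution $P_{\mathcal M}$ on $\Omega$. Equivalently, it is a sequential probability assignment along any fixed scan. Its regret is

$$R_{\mathcal M}(x)=\log\sup_\theta P_\theta(x)-\log P_{\mathcal M}(x).$$

Following [2, eq. (9)], we measure exceptions type by type. Define

$$F_n(g)=\sup_{\mathcal M}\ \frac1N\sum_T\frac{|\{x\in T:R_{\mathcal M}(x)<g\}|}{|T|}. \tag{4}$$

The bound $R_{\mathcal M}\ge g_n$ holds for most arrays of most types if $F_n(g_n)\to0$. In this notation, (1) reads $F_n((K/2-\varepsilon)\log n)\to0$.

The relevant quantity for a type is its *deficiency*

$$D(T)=-\log\sup_\theta P_\theta(T).$$

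For $x\in T$ we have $R_{\mathcal M}(x)=-D(T)-\log(|T|P_{\mathcal M}(x))$. Let $\mathcal M^*$ be the equal mixture of Shtar'kov's minimax assignment [6] and the enumerative assignment, which gives probability $1/(N|T|)$ to each $x\in T$. This scheme loses at most one bit to the minimax assignment on every array, and

$$R_{\mathcal M^*}(x)\le\log(2N)-D(T),\qquad x\in T. \tag{5}$$

The following restatement of [2, Lemma 1] shows that no scheme does much better.

*Lemma 1:* For any scheme and any $u$, the fraction of arrays $x\in T$ with $R_{\mathcal M}(x)<\log N-D(T)-u$, averaged over the types, is at most $e^{-u}$.

*Proof:* Each such array has $P_{\mathcal M}(x)>e^u/(N|T|)$, and these probabilities sum to at most one. Q.E.D.

Let $\Pi\subset\Theta$ be the convex hull of the count vectors. Its diameter is at most $Cn$. All balls below are taken in $\Theta$. The next lemma takes the place of Whittle's formula in [2], and is proved in Appendix A.

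*Lemma 2:* For every family (3), under either convention, the following hold.

a) $\Pi$ contains a ball of radius $cn$.

b) Suppose that $p\in\Lambda$ and that $\Pi$ contains the ball of radius $\Delta\ge C\sigma$ about $p$. Then $p=t(T)$ for some type $T$, and

$$D(T)\le C\sigma\,\frac n\Delta .$$

Shrinking the ball in part a) toward a point $p\in\Pi$ and applying part b) gives, for every $\delta>0$,

$$|\{T:\|t(T)-p\|\le\delta n\}|\ge c(\delta)\,n^K\qquad\text{for all }p\in\Pi . \tag{6}$$

In particular, $cn^K\le N\le Cn^K$.

*Theorem 1:* For every family (3), under either convention, there is a constant $C$ such that for all $s>0$,

$$\limsup_{L\to\infty}F_n(-s\,n^{1-1/d})\le \frac Cs .$$

*Proof:* Let $0<\delta\le1$. Since $\Pi$ is convex and has diameter at most $Cn$, at most $C(\delta n+1)n^{K-1}$ points of $\Lambda$ lie within $\delta n$ of its boundary. By (6), they account for a fraction at most $C\delta+o(1)$ of the types.

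By Lemma 2, every other type has $D(T)\le C'\sigma/\delta$, where $C'$ does not depend on $\delta$. We may assume $s\ge2C'$, since the claim is otherwise trivial. Take $\delta=2C'/s$. On these types, $R_{\mathcal M}(x)<-s\sigma$ implies

$$R_{\mathcal M}(x)<\log N-D(T)-s\sigma/2 .$$

By Lemma 1, their contribution to (4) is at most $e^{-s\sigma/2}$. Q.E.D.

## III. Achievability and the Failure of the MDL Bound

Let $B(x)=\{v:x(v)=1\}$. For $U\subset V$, let $\partial U$ be the set of edges with exactly one endpoint in $U$. We say that the family *includes the Ising interaction* if there are vectors $e_1,e_2\in\Theta$, independent of $L$, such that

$$e_1\cdot t(x)=|B(x)|,\qquad e_2\cdot t(x)=|\partial B(x)|,\qquad x\in A^V. \tag{7}$$

This holds for the two-parameter Ising family. It also holds whenever $t$ counts all patterns on a shape that contains two adjacent sites along each axis.

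*Theorem 2:* Suppose that the family includes the Ising interaction. Under either convention, for every $s>0$ there is a $c>0$ such that, for all large $L$,

$$R_{\mathcal M^*}(x)<-s\,n^{1-1/d}$$

for every array $x$ in at least $cN$ of the types.

Since $F_n$ is nondecreasing, Theorems 1 and 2 give the following.

*Corollary 1:* If the family includes the Ising interaction, then $F_n(-g_n)\to0$ if and only if $g_n/n^{1-1/d}\to\infty$. In particular, (1) fails for every $\varepsilon$.

The scheme need not know $L$, since mixing over $L$ costs only $O(\log n)$.

The proof of Theorem 2 uses three lemmas. The first is a standard quantitative form of the strict convexity of the pressure [7].

*Lemma 3:* For every family (3) and every compact subset of $\Theta$, there is a $c>0$ such that the Hessian of $\log Z$ is at least $cn$ times the identity on that subset.

*Proof:* The second derivative in a unit direction $u\in\Theta$ is $\operatorname{Var}_\theta(u\cdot t)$. Take $cn$ cubes of side $2r-1$, off the frame, such that no window meets two of them. Condition on the symbols outside the cubes.

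The cubes are then independent, and $u\cdot t$ is a sum of functions of the individual cubes. Every filling of a cube has probability at least $c$. Each of these functions takes two values that differ by $\max_{g\in G}|u\cdot g|$, which is bounded below because $G$ spans $\Theta$. Hence the conditional variance is at least $cn$. Q.E.D.

The second lemma removes the small islands and holes from a set. Its proof is given in Appendix B.

*Lemma 4:* For every $0<\eta<1/2$ there is a constant $C$ such that, for large $L$, the following holds. To each $B\subset V$ with $\eta n<|B|<(1-\eta)n$ one can assign a set $U(B)$, in a way that commutes with translations, so that:

a) $|U(B)\,\triangle\,B|\le\eta n$;

b) if $u\in U(B)$ and $v\notin U(B)$ are adjacent, then $u\in B$ and $v\notin B$;

c) for every random $B$, the entropy of $U(B)$ is at most $C\,E|\partial U(B)|$.

The third lemma is the main step. Starting from an array that contains two textures, we build two arrays of one texture each by overlaying independent copies. This removes a fixed share of the interface at a small cost in entropy.

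*Lemma 5:* Assume (7). There is a $\rho\in(0,1/8]$, depending only on $d$, with the following property. For every $a>0$ there is a constant $C_a$ such that, under either convention,

$$\log P_\theta(T)\le-(4d\rho\beta-C_a)\,\sigma$$

whenever $\theta=-\beta e_2+\theta'$ with $\beta\ge4C_a$ and $\|\theta'\|\le a$, and the arrays of $T$ satisfy $\rho n/2\le|B(x)|\le2\rho n$.

*Proof:* The edge-isoperimetric inequality [8] gives $|\partial U|\ge c_d|U|^{1-1/d}$ for $|U|\le n/2$. We can therefore choose $\rho\le1/8$ so small that

$$|\partial U|\ge32d\rho\,\sigma\qquad\text{whenever}\quad \rho n/4\le|U|\le n/2 . \tag{8}$$

Let $X\in A^V$ be a uniformly chosen element of $T$, shifted by an independent uniform translation. Its law is translation invariant, $t(X)=t(T)$, and $H(X)\ge\log|T|$. Apply Lemma 4 with $\eta=\rho/16$, and set

$$U=U^1=U(B(X)),\qquad U^0=V\setminus U,\qquad \lambda_j=\Pr\{v\in U^j\},\qquad \ell=E|\partial U| .$$

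By Lemma 4a), $\rho n/4\le|U|\le n/2$ always. Thus $\ell\ge32d\rho\sigma$ by (8). Moreover, the probabilities

$$f_1=\Pr\{X(v)\ne1\mid v\in U^1\},\qquad f_0=\Pr\{X(v)=1\mid v\in U^0\}$$

satisfy $f_j\le\eta/\lambda_j\le1/4$.

Let $X_1,X_2,\dots$ be independent copies of $X$, with corresponding sets $U_i^j$. For $j=0,1$, define

$$Y^j(v)=X_i(v),\qquad\text{where $i$ is the first index with }v\in U_i^j .$$

Let $Y$ equal $Y^j$ with probability $\lambda_j$, the choice being independent of the copies. We compare $Y$ with $X$ in three respects.

*Entropy.* Let $O_i$ be the set of sites not covered by $U_1^j,\dots,U_{i-1}^j$. It is independent of $X_i$ and contains each site with probability $(1-\lambda_j)^{i-1}$. Given all the sets $U_i^j$, the copies remain independent, and $Y^j$ consists of the restrictions of the $X_i$ to the disjoint sets $U_i^j\cap O_i$.

Shearer's inequality [9] states that restricting a random vector to an independent random set of coordinates, which contains each coordinate with probability $p$, retains on average at least a fraction $p$ of its entropy. Hence

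$$H(Y^j)\ge\sum_{i\ge1}(1-\lambda_j)^{i-1}H(X_{U^j}\mid U)=\lambda_j^{-1}H(X_{U^j}\mid U).$$

Also $H(X)\le H(U)+\sum_jH(X_{U^j}\mid U)$. Using Lemma 4c), we obtain

$$H(Y)\ge\sum_j\lambda_jH(Y^j)\ge\log|T|-C\ell . \tag{9}$$

*Counts.* For a nonempty set of sites $Q$, let $b_j=\Pr\{Q\subset U^j\}$. Let $s_Q=1-b_0-b_1$ be the probability that $U$ splits $Q$. The first copy whose set $U_i^j$ meets $Q$ is distributed as $X$ conditioned on that event, which has probability $b_j+s_Q$. If this set covers $Q$, then that copy supplies all of $Y^j_Q$.

Put $w_j=\lambda_j/(b_j+s_Q)$. Since $b_j\le\lambda_j\le b_j+s_Q$, we have $w_j\le1$ and $w_jb_j\ge b_j-s_Q$. The measure

$$y\mapsto\sum_jw_j\Pr\{X_Q=y,\ Q\subset U^j\}$$

therefore lies below the laws of both $X_Q$ and $Y_Q$, and has mass at least $1-3s_Q$. So these laws differ by at most $3s_Q$ in total variation.

A split window contains an edge of $\partial U$, so $s_Q\le C\ell/n$ when $Q$ is a window. A single site is never split. Consequently,

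$$\|E\,t(Y)-t(T)\|\le C\ell,\qquad \Pr\{Y(v)=1\}\le2\rho . \tag{10}$$

*Interface.* Now let $Q$ be an edge $e$. Suppose that the first set $U_i^j$ that meets $e$ covers only one endpoint. By Lemma 4b), the symbol of $Y^j$ at that endpoint equals 1 if and only if $j=1$. The other endpoint $v$ is filled from a later copy, independently, with the law of $X(v)$ given $v\in U^j$. In this case $e\in\partial B(Y^j)$ with probability $f_j$. Therefore,

$$\begin{aligned}\Pr\{e\in\partial B(Y)\}&=\sum_jw_j\big[\Pr\{e\in\partial B(X),\ e\subset U^j\}+s_ef_j\big]\\&\le\Pr\{e\in\partial B(X)\}-s_e+s_e(f_0+f_1),\end{aligned}$$

where we used $\partial U\subset\partial B(X)$. Summing over the edges gives

$$E|\partial B(Y)|\le e_2\cdot t(T)-\ell/2 . \tag{11}$$

By (9)–(11), for a sufficiently large constant $C_a$,

$$H(Y)+\theta\cdot E\,t(Y)\ \ge\ \log|T|+\theta\cdot t(T)+(\beta/2-C_a)\ell . \tag{12}$$

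It remains to bound the left-hand side. Gibbs' inequality gives $H(Y')+\theta\cdot E\,t(Y')\le\log Z(\theta)$ for every random $Y'\in\Omega$. In the cyclic case, take $Y'=Y$.

In the padded case, obtain $Y'$ from $Y$ by setting the frame to zero. This lowers the entropy by at most $C\sigma$ and changes $\theta'\cdot t$ by at most $Ca\sigma$. Any new edge of $\partial B$ joins the frame to a site off the frame that carries a 1. At most $2d\sigma$ edges leave the frame, so by (10) the expected number of new edges is at most $4d\rho\sigma$. In both cases, after enlarging $C_a$,

$$H(Y)+\theta\cdot E\,t(Y)\le\log Z(\theta)+4d\rho\beta\sigma+C_a\sigma . \tag{13}$$

For $\beta\ge4C_a$ we have $(\beta/2-C_a)\ell\ge8d\rho\beta\sigma$. Since $\log P_\theta(T)=\log|T|+\theta\cdot t(T)-\log Z(\theta)$, the lemma follows from (12) and (13). Q.E.D.

*Proof of Theorem 2:* We exhibit many types whose maximum-likelihood parameter is covered by Lemma 5. Let

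$$\theta_0=-\beta e_2+\log(\alpha-1)\,e_1,\qquad a=1+\|e_1\|\log(\alpha-1).$$

Under $P_{\theta_0}$, the set $B$ has probability proportional to $e^{-\beta|\partial B|}$. Given $B$, the other free symbols are independent and uniform on $A\setminus\{1\}$.

Let $X^-$ be drawn from the padded version of $P_{\theta_0}$. Then $B(X^-)$ is a zero-field Ising model with minus boundary condition. By Peierls' estimate [10, Ch. 3], $\Pr\{X^-(v)=1\}\to0$ as $\beta\to\infty$, uniformly in $v$ and $L$. Fix $\beta\ge4C_a$ so large that this probability is below $\rho$ and $4d\rho\beta-C_a\ge s+1$. From here on, constants may depend on $\beta$.

Obtain $X^+$ from $X^-$ by complementing $B$ off the frame and refilling the other free sites uniformly from $A\setminus\{1\}$. Complementation changes $|\partial B|$ by $O(\sigma)$. The values of $\log Z(\theta_0)$ under the two conventions also differ by $O(\sigma)$. Under either convention, therefore, the laws of $X^-$ and $X^+$ have divergence $O(\sigma)$ from $P_{\theta_0}$.

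By convexity, the same holds for every mixture $X$ of the two. Choose the mixture with $E|B(X)|=\rho n$, and put

$$p=E\,t(X)\in\Pi,\qquad f(\theta)=\log Z(\theta)-\theta\cdot p .$$

The divergence just bounded equals $f(\theta_0)-H(X)$. Gibbs' inequality now gives

$$f(\theta)\ge H(X)\ge f(\theta_0)-O(\sigma)\qquad\text{for all }\theta\in\Theta. \tag{14}$$

For $\|\theta-\theta_0\|=1$, Lemma 3 gives

$$f(\theta)+f(\theta_0)\ge2f\Big(\frac{\theta+\theta_0}2\Big)+cn .$$

Together with (14), this shows that $f(\theta)\ge f(\theta_0)+c_0n$ on the unit sphere about $\theta_0$, for some $c_0>0$.

Choose $0<\delta<c_0$ with $\delta\|e_1\|\le\rho/2$, and let $T$ be any type with $\|t(T)-p\|\le\delta n$. The convex function $\log Z(\theta)-\theta\cdot t(T)$ is larger on that sphere than at its center. Hence $P_\theta(T)$ attains its maximum over $\Theta$ at a point with $\|\theta-\theta_0\|\le1$. Also, the arrays of $T$ satisfy $\rho n/2\le|B|\le2\rho n$.

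Lemma 5 yields $D(T)\ge(s+1)\sigma$. By (6), there are at least $cN$ such types. Since $\log N=o(\sigma)$, the theorem follows from (5). Q.E.D.

*Comparison with previously reported results:* The probabilistic bound is unaffected by this phenomenon, as the following standard argument shows. Fix a compact subset of $\Theta$, and consider the parameters in it for which

$$D(P_\theta\|P_{\mathcal M})<(K/2-\varepsilon)\log n .$$

Choose a maximal $(\log n)/\sqrt n$-separated set of them, with $J$ points. By Lemma 3,

$$\sum_x\sqrt{P_\theta(x)P_{\theta'}(x)}\le e^{-cn\|\theta-\theta'\|^2}.$$

Since $J$ is at most polynomial in $n$, maximum likelihood distinguishes these points with vanishing error. Fano's inequality gives $J\le n^{K/2-\varepsilon+o(1)}$, so the exceptional parameters have volume at most $n^{-\varepsilon+o(1)}$. Thus Rissanen's bound holds for every family (3), even when its deterministic counterpart fails.

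For tree models, the number of types can grow faster than the number of parameters suggests [11]. That is not the cause here, since $N$ is of order $n^K$. For full pattern counts on the torus, this order is due to Baryshnikov, Duda, and Szpankowski [3]. What fails is the type-size estimate of [2, Lemma 3].

Giuffrida *et al.* [12] compare the enumerative and minimax codes through the quantity $D(T)$. In their matrix models, the difference is bounded for one constraint and grows polynomially when the number of constraints grows. Theorem 2 produces a polynomial difference with a fixed number of local constraints.

For the Ising model itself, surface-order estimates go back to Schonmann [4], and much sharper ones are known [5]. Perturbations without symmetry are usually treated by Pirogov–Sinai theory [10, Ch. 7], and Lemma 5 is an estimate of that kind. Its proof combines Peierls' contours with the overlay construction of Matheron's dead-leaves model [13]. Shearer's inequality has been used in other ways to prove long-range order; see [14].

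## IV. Application to a One-Parameter Model

Theorem 2 does not say how large the exceptional fraction can be. We now compute it for the *pair family*, in which $d=2$ and $t(x)$ is the number of edges whose two endpoints both carry the letter 1. Here $K=1$. Define

$$m_\alpha=\begin{cases}0,&2\le\alpha\le34,\\[4pt] \left[1-\dfrac{16(\alpha-1)}{(\sqrt{\alpha-1}-1)^4}\right]^{1/8},&\alpha\ge35 .\end{cases}$$

*Theorem 3:* Consider the pair family under the cyclic convention, with $L\to\infty$ through even values. If $\frac12\log n-g_n\to\infty$ and $\liminf g_n/\sqrt n\ge0$, then

$$F_n(g_n)\to m_\alpha .$$

In particular, (1) holds for this family if and only if $\alpha\le34$.

For example, $m_{35}\approx0.43$ and $m_{256}\approx0.989$. As $\alpha\to\infty$, $m_\alpha\to1$.

The proof uses known facts about the planar Ising model on the torus. In this model a set $B$ has weight $\exp(-\beta|\partial B|+hM)$, where $M=2|B|-n$. For $\beta\ge0$, let $m(\beta)=(1-\sinh^{-4}\beta)^{1/8}$ if $\beta>\log(1+\sqrt2)$, and $m(\beta)=0$ otherwise.

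1. At $h=0$, the limiting pressure is differentiable in $\beta$, and its one-sided derivatives in $h$ are $\pm m(\beta)$ [15]–[17].
2. At $h=0$, if $0\le m'<m(\beta)$, then $\Pr\{|M|\le m'n\}\le Ce^{-cL}$. See [5], and [18, eq. (2.1)] for this formulation on the even torus.
3. For $\beta\ge0$, increasing functions of $B$ are positively correlated (the FKG inequality [10, Ch. 3]), and $EM$ is concave in $h\ge0$ (the GHS inequality [19]).

*Proof of Theorem 3:* Here $\Lambda=\mathbb Z$ and $\Pi=[0,2n]$. By Lemma 2, the values $t(T)/n$ are asymptotically uniform on $[0,2]$. Counting the edges at the sites of $B$ gives

$$t=2|B|-\tfrac12|\partial B|=n+M-\tfrac12|\partial B| . \tag{15}$$

Each set $B$ arises from $(\alpha-1)^{n-|B|}$ arrays. Under $P_\theta$, it is therefore an Ising model with

$$\beta=\theta/2,\qquad h=\theta-\theta_c,\qquad \theta_c=\tfrac12\log(\alpha-1).$$

Since $33<(1+\sqrt2)^4<34$, substitution gives $m(\theta_c/2)=m_\alpha$.

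By fact 1 and Chernoff's bound, under $P_{\theta_c}$ the ratio $|\partial B|/n$ converges to a constant $k$, and any fixed deviation has probability at most $e^{-cn}$. Fact 1 also shows that the subdifferential of the Ising pressure at $(\theta_c/2,0)$ is $\{-k\}\times[-m_\alpha,m_\alpha]$. The one-sided derivatives of $\lim n^{-1}\log Z(\theta)$ at $\theta_c$ are thus

$$a_\pm=1-k/2\pm m_\alpha .$$

The interval $[a_-,a_+]$ accounts for a limiting fraction $m_\alpha$ of the types. Fix a small $\delta>0$.

*Types inside the interval.* Suppose that $a_-+\delta\le t(T)/n\le a_+-\delta$. By (15) and fact 2, $P_{\theta_c}(T)\le Ce^{-cL}$. By the same facts and the symmetry of $M$, each of the events $t(X)>t(T)$ and $t(X)<t(T)$ has $P_{\theta_c}$-probability at least $1/3$. Hence, for every $\theta$,

$$P_\theta(T)=\frac{P_{\theta_c}(T)}{E_{\theta_c}\,e^{(\theta-\theta_c)(t(X)-t(T))}}\le3P_{\theta_c}(T).$$

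So $D(T)\ge c\sqrt n$, and (5) gives $\liminf F_n(g_n)\ge m_\alpha-\delta$.

*Types outside the interval.* Suppose that $t(T)/n$ lies in $[\delta,2-\delta]$, at distance at least $\delta$ from $[a_-,a_+]$. The function $\log Z(\theta)-\theta t(T)$ is at least $\delta|\theta|n$, and it equals $n\log\alpha$ at zero. Its minimizer $\theta$ is therefore bounded, and satisfies $E_\theta t=t(T)$.

The minimizer also stays away from $\theta_c$. Otherwise, by convexity, some limit point of $t(T)/n$ would lie in $[a_-,a_+]$. We claim that

$$\operatorname{Var}_\theta t\le Cn . \tag{16}$$

Suppose first that $\theta\ge0$. Both $4|B|+t$ and $4|B|-t$ are increasing in $B$, so FKG gives $\operatorname{Var}t\le16\operatorname{Var}|B|=4\operatorname{Var}M$. By GHS and symmetry,

$$\operatorname{Var}M=\frac{\partial\,EM}{\partial h}\le \frac n{|h|}.$$

If $\theta<0$, the conditional probability that a site belongs to $B$, given all other sites, lies in $[0,1/2]$. By the disagreement-percolation bound [20], the covariance of two edge indicators is then at most the probability that site percolation of density $1/2$ connects their neighborhoods. This percolation is subcritical on the square lattice, so the probability decays exponentially with the distance [21]. This proves (16).

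Finally, let $S$ be the set of even sites with exactly one neighbor carrying a 1. Reveal the odd sites, which determine $S$, and then the even sites outside $S$. Conditionally, $t$ is a constant plus a binomial variable with $|S|$ trials and success probability $e^\theta/(e^\theta+\alpha-1)$. This probability is bounded away from 0 and 1.

Every local pattern has conditional probability at least $c$, so $|S|\ge cn$ with probability tending to one. By (16) and Chebyshev's inequality, the conditional mean of $t$ is within $C\sqrt n$ of $t(T)$ with probability at least $3/4$. The local limit theorem for the binomial law now yields $P_\theta(T)\ge c/\sqrt n$.

Thus $\log N-D(T)\ge\frac12\log n-C$. By Lemma 1, these types contribute $o(1)$ to $F_n(g_n)$. The remaining types form a limiting fraction of at most $m_\alpha+2\delta$. Letting $\delta\to0$ completes the proof. Q.E.D.

## Appendix A
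## A Lower Bound on the Size of a Type

*Proof of Lemma 2:* For each $g\in G$, fix a pattern on a cube of side $2r-1$ in which a change of the central symbol adds $g$ to $t$. A *switchboard of size $J$* consists of $J$ copies of each of these cubes, placed disjointly and off the frame. Changes at the centers act additively on $t$, whatever the symbols outside the cubes are.

Every $e\in\Lambda$ is a sum of at most $C\|e\|$ elements of $G$, as one sees by expressing a basis of $\Lambda$ through $G$. A switchboard of size $J$ can therefore add any vector of $\Lambda$ of norm at most $J/C$. One of size $cn$ fits in the array, which proves part a).

For part b), define on $\Pi$ the concave function

$$S(p)=\max\Big\{\sum_T\lambda_T\log|T|\ :\ \sum_T\lambda_Tt(T)=p\Big\},$$

where $\lambda$ ranges over probability vectors. Then $0\le S\le n\log\alpha$, and the maximum is attained with at most $K+1$ types. Since

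$$\log Z(\theta)\le\log N+\max_T[\log|T|+\theta\cdot t(T)],$$

linear programming duality gives

$$D(T)\le\log N+S(t(T))-\log|T| . \tag{A.1}$$

We construct many arrays with count vector $p$ by stacking pieces of arrays of other types.

*Cutting.* Layer $i$ is the set of the $\sigma$ sites whose first coordinate is $i$. Let $\tau_i(x)$ be the contribution of the sites of layer $i$ to $t(x)$. It depends only on layers $i,\dots,i+r-1$, and $\|\tau_i\|\le C\sigma$.

Fix a type $T'$ and $\mu\in[0,1]$. For $x\in T'$, let $\iota_i(x)$ be minus the logarithm of the conditional probability of layer $i$ given the earlier layers, under the uniform law on $T'$. Thus $\iota_i\ge0$ and $\sum_i\iota_i=\log|T'|$.

The Stromquist–Woodall theorem [22] states that, for any $k$ nonatomic probability measures on an interval, some union of at most $k$ subintervals has measure $\mu$ under all of them. Apply it with $k=q+2$ to the measures on $[0,L]$ whose densities on $[i,i+1)$ are $1$, $\iota_i(x)$, and the coordinates of $\tau_i(x)$. These become probability measures after adding multiples of the first and normalizing.

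Rounding the subintervals outward gives a set $I$ of layers, consisting of at most $k$ runs, such that

$$\mu L\le|I|\le\mu L+2k,\qquad \sum_{i\in I}\iota_i(x)\ge\mu\log|T'|,\qquad \Big\|\sum_{i\in I}\tau_i(x)-\mu\,t(T')\Big\|\le C\sigma . \tag{A.2}$$

There are at most $(L+1)^{2k}$ possible sets $I$. One of them therefore serves a subset $T''\subset T'$ of relative size at least $(L+1)^{-2k}$.

The arrays of $T''$ with a given restriction to $I$ have total probability at most $|T'|^{-\mu}$. Indeed, in the chain rule the factors for the layers in $I$ have product at most $|T'|^{-\mu}$. The product of the other factors sums to at most one over the other layers. Hence the number of distinct restrictions of $T''$ to $I$ is at least

$$|T'|^{\mu}(L+1)^{-2k}. \tag{A.3}$$

*Stacking.* Let $b$ be a constant to be chosen. Let $z\in\Omega$ contain a switchboard in layers $r,\dots,b-1$ and zeros elsewhere. Put

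$$b'=b+2k(K+1),\qquad p'=\frac L{L-b'}\,\big(p-t(z)\big).$$

Then $\|p'-p\|\le C_b\sigma$, so $p'\in\Pi$ if $\Delta\ge C_b\sigma$. Let the types $T_0,\dots,T_K$ and weights $\lambda_j$ attain $S(p')$. Put $\mu_j=\lambda_j(1-b'/L)$, so that

$$\sum_j\mu_jt(T_j)=p-t(z).$$

Cut each $T_j$ as above, with $\mu=\mu_j$, and choose one restriction for each $j$. Keep the first $b$ layers of $z$ and place the chosen runs after them, in order. By (A.2), the runs fit and leave at most $2k(K+1)$ layers, which we fill with zeros. The resulting array belongs to $\Omega$ under either convention.

Each seam affects fewer than $r$ of the contributions $\tau_i$. By (A.2), the count vector is therefore within $C_0\sigma$ of $p$, where $C_0$ *does not depend on $b$*. The discrepancy lies in $\Lambda$. The size of the switchboard can be taken proportional to $b\sigma$, so a sufficiently large constant $b$ allows every such discrepancy to be corrected.

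After the correction, the count vector is exactly $p$, so $p=t(T)$ for a type $T$. Distinct choices of restrictions give distinct arrays. By (A.3),

$$\log|T|\ge(1-b'/L)\,S(p')-C\log L\ge S(p')-C\sigma .$$

Finally, $p'=(1-\gamma)p+\gamma p''$ with $\gamma=C_b\sigma/\Delta$ and some $p''\in\Pi$. Concavity gives $S(p')\ge S(p)-\gamma n\log\alpha$. Substituting in (A.1), and using $\log N\le C\log n$ and $\Delta\le Cn$, we obtain $D(T)\le C\sigma n/\Delta$. Q.E.D.

## Appendix B
## Proof of Lemma 4

Call two edges adjacent if they lie on a common unit square, and call the connected components of $\partial B$ *contours*. The diameter of a contour is the $\ell^\infty$-diameter of its set of endpoints. It does not exceed the number of edges in the contour.

Choose $\kappa\in(0,1)$ with $\sum_{k\ge1}(k+1)^d\kappa^k\le\eta$. Let $R$ be the least $k\ge1$ such that more than $n\kappa^k$ contours have diameter at least $k$, with $R=\infty$ if there is no such $k$. A contour is *short* if its diameter is less than $R$, and *long* otherwise.

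There are at most $n\kappa^k$ short contours of diameter $k$. In particular, a short contour $\gamma$ has diameter $k=O(\log n)$. It therefore lies in a cube of $(k+1)^d$ sites, which we may regard as a subset of $\mathbb Z^d$.

Every unit square contains an even number of edges of $\gamma$. So the parity of the number of edges of $\gamma$ on a path in $\mathbb Z^d$ depends only on the ends of the path. Since $d\ge2$, the complement of the cube is connected. It follows that $\gamma=\partial I(\gamma)$ for a subset $I(\gamma)$ of the cube.

Let $U=U(B)$ be the symmetric difference of $B$ and all the sets $I(\gamma)$ with $\gamma$ short. This definition commutes with translations, and $\partial U$ is the union of the long contours. Moreover,

$$|U\triangle B|\le\sum_{k\ge1}n\kappa^k(k+1)^d\le\eta n,$$

which proves part a). In particular, $U$ is neither empty nor all of $V$. A long contour therefore exists, and $R<\infty$.

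For part b), suppose that an endpoint of a long contour $\gamma'$ lies in $I(\gamma)$ for a short $\gamma$. A unit square that contains an edge of $\gamma'$ contains no edge of $\gamma$, so its corners are all inside or all outside $I(\gamma)$. By connectivity, all endpoints of $\gamma'$ lie in $I(\gamma)$. The diameter of $\gamma'$ is then less than $R$, a contradiction. Thus $U$ and $B$ agree at the endpoints of every edge of $\partial U$.

For part c), we count the possible sets $U$ with $|\partial U|=\ell$. If there are $j$ long contours, then $j>n\kappa^R$ and $jR\le\ell$. The number of ways to choose $j$ edges, one to mark each contour, is therefore at most

$$\binom{dn}{j}\le\Big(\frac{edn}{j}\Big)^j\le\Big(\frac{ed}{\kappa}\Big)^{\ell}.$$

There are at most $2^\ell$ choices of $j$ and of the contour sizes. Since the adjacency relation has bounded degree, at most $C^\ell$ collections of connected sets have these sizes and contain the marked edges. Finally, $\partial U$ determines $U$ up to complementation.

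Hence there are at most $e^{C_1\ell}$ possible sets $U$ for each $\ell\ge1$, and

$$\sum_Ue^{-(C_1+1)|\partial U|}\le1 .$$

Gibbs' inequality gives $H(U)\le(C_1+1)\,E|\partial U|$. Q.E.D.
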